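# Sharp error estimates, uniform in the regularization, for optimal control of a linear fluid–structure interaction problem with delay

Claude

*Autonomous unpublished manuscript*

The space-time Galerkin method of Peralta and Kunisch for the optimal control of a planar Stokes–wave system with delay is revisited. The domain is a convex polygon, the structure is smooth and convex, the meshes are quasi-uniform, and the control is unconstrained and acts on the whole domain. For compatible piecewise $H^2$ initial data, and under Sobolev assumptions on the history and the targets, the $L^2$-errors of the optimal control, state and adjoint state are bounded by a multiple of
$$\frac{\tau}{\sqrt{\varepsilon+\tau}}+\frac{\tau_r^2}{\sqrt{\varepsilon+\tau_r^2}}+\frac{h^2}{\varepsilon+h^{4/3}} .$$
Here $\tau$, $\tau_r$ and $h$ are the time step, history step and mesh size, and the constant does not depend on the strong damping coefficient $\varepsilon\in[0,1]$. For fixed $\varepsilon>0$ this doubles the known order in $\tau_r$, and also the known order in $h$ when the cost contains the displacement gradient. The unregularized problem $\varepsilon=0$ is included. If the cost tracks the structural velocity, then on fine meshes the control error attains the first and third terms in the worst case over the data. If the delay coefficient is also nonzero, the sum of the control and velocity errors attains the whole bound.

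*Keywords:* fluid–structure interaction; delay; optimal control; vanishing regularization; error estimates; lower bounds.

## 1. Introduction

This paper concerns the accuracy of finite element approximations to optimal controls for an elastic body immersed in a viscous incompressible fluid, with a fixed interface. Let $\Omega\subset\mathbb R^2$ be a convex polygon. The structure occupies a convex domain $\Omega_s$ with smooth boundary $\Gamma_s\subset\Omega$ and outer normal $\nu$, and the fluid occupies $\Omega_f=\Omega\setminus\overline\Omega_s$. With $I=(0,T)$ and $Q=L^2(I\times\Omega)$, the problem is to minimize over $q\in Q$ the functional
$$\frac12\int_I\gamma_f\|u-u_d\|_{\Omega_f}^2+\gamma_{s1}\|w_t-v_d\|_{\Omega_s}^2+\gamma_{s2}\|w-w_d\|_{\Omega_s}^2+\gamma_{s3}\|\nabla(w-w_d)\|_{\Omega_s}^2\,dt+\frac\alpha2\|q\|_Q^2\tag{1.1}$$
subject to
$$\begin{cases}u_t-\Delta u+\nabla p=q,\quad \operatorname{div}u=0&\text{in }I\times\Omega_f,\\ w_{tt}-\Delta w-\varepsilon\Delta w_t+w+\mu w_t(\cdot-r)=q&\text{in }I\times\Omega_s,\\ u=w_t,\quad \partial_\nu w+\varepsilon\partial_\nu w_t=\partial_\nu u-p\nu&\text{on }I\times\Gamma_s,\\ u=0&\text{on }I\times\partial\Omega,\\ u(0)=u_0,\quad w(0)=w_0,\quad w_t(0)=v_0,\\ w_t=z_0&\text{in }(-r,0)\times\Omega_s.\end{cases}\tag{1.2}$$
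The weights $\gamma_f,\gamma_{si}$ are nonnegative, $\alpha,r>0$ and $\mu\in\mathbb R$. The original parabolic–hyperbolic model has $\varepsilon=0$, and $\varepsilon>0$ is a parabolic regularization.

Failer *et al.* (2016) derived optimality conditions for the problem without delay from a symmetric formulation. Peralta & Kunisch (2020) analyzed (1.1), (1.2) and discretized it with the mini element, linear elements and piecewise constants in time. Their main result, Theorem 7.4, states for fixed $\varepsilon>0$ that
$$\|q^*-q_{kh}^*\|_Q\le C_\varepsilon\begin{cases}\tau+\tau_r+h&\text{if }\gamma_{s3}>0,\\ \tau+\tau_r+h^2&\text{if }\gamma_{s3}=0.\end{cases}\tag{1.3}$$
The dependence of $C_\varepsilon$ on $\varepsilon$ is not quantified. Moreover, their Example 3 shows second order in $h$ although $\gamma_{s3}>0$. We are not aware of a later improvement of (1.3).

More is known about the forward problem without delay. Semidiscrete estimates go back to Du *et al.* (2004). Optimal $L^2$-orders were obtained through a dynamic Ritz projection by Li *et al.* (2023) for thin structures, and by Burman *et al.* (2025) and Guo & Richter (2026) for thick ones. These works assume a sufficiently smooth solution. For an optimal state such smoothness must be deduced from the data, and at $\varepsilon=0$ there is no parabolic smoothing in the structure to provide it. For the strongly damped wave equation with fixed damping we refer to Larsson *et al.* (1991).

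Our first aim is an estimate for the scheme of Peralta and Kunisch that holds for all $\varepsilon\in[0,1]$. Set
$$E_\tau=\frac{\tau}{\sqrt{\varepsilon+\tau}},\qquad E_r=\frac{\tau_r^2}{\sqrt{\varepsilon+\tau_r^2}},\qquad E_h=\frac{h^2}{\varepsilon+h^{4/3}},\qquad E=E_\tau+E_r+E_h .\tag{1.4}$$
Under hypotheses (H1) and (H2) below, which are weaker than those used for (1.3), Theorem 5.2 gives
$$\|q^*-q^*_{kh}\|_Q\le CE$$
with $C$ independent of $\varepsilon$. It holds for all weights and requires no coupling between $h$, $\tau$ and $\varepsilon$. The order is thus $\tau+\tau_r^2+h^2$ for fixed $\varepsilon>0$, which explains the observed quadratic convergence. It is $\tau^{1/2}+\tau_r+h^{2/3}$ for the unregularized problem.

Our second aim is to show that this bound cannot be improved within the class of data considered. For $\gamma_{s1}>0$ and fine meshes, Theorem 6.1 provides data of norm at most one whose control error is at least $c(E_\tau+E_h)$. If also $\mu\ne0$, the control and velocity errors together can be as large as $cE$. These data depend on $\varepsilon$ and on the mesh sizes, so faster convergence for particular smooth data is not excluded.

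We analyze the time stepping by generating functions, as in Lubich (1994). At each frequency we compare with the finite element solution of a stationary interface problem. This is a frequency-domain variant of the dynamic Ritz projection of the works cited above. The temporal error is derived from discrete maximal regularity, in the spirit of Leykekhman & Vexler (2017). The limiting exponents $1/2$ and $2/3$ are familiar from rational approximation of semigroups (Brenner & Thomée, 1979) and from the wave equation with nonsmooth data (Rauch, 1985; Trautmann *et al.*, 2018). The work here lies in making these arguments uniform in $\varepsilon$ across a curved interface, in avoiding the loss caused by $\gamma_{s3}$, and in proving uniform regularity of the optimal control.

Section 2 contains the formulation and the hypotheses. Section 3 treats the stationary interface problem and Section 4 the space-time scheme. The main theorem is proved in Section 5, and the lower bounds in Section 6.

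## 2. Symmetric formulation of the state and adjoint equations

We write $\|\cdot\|_O$ and $\|\cdot\|_{j,O}$ for the norms of $L^2(O)$ and $H^j(O)$, and $\chi_O$ for the indicator function of $O$. Spaces such as $L^2(X)$ refer to the interval $I$, and a subscript $r$ refers to $(-r,0)$. Throughout, $0\le\varepsilon\le1$; any other fixed upper bound would only change the constants. The constants $C,c>0$ may depend on the domains, the mesh regularity, $T,r,\mu,\alpha$ and the weights. They never depend on $\varepsilon,h,\tau,\tau_r$ or the data.

Let $H_s=L^2(\Omega_s)$, $V_s=H^1(\Omega_s)$, $W=H_0^1(\Omega)$ and $V=\{\xi\in W:\operatorname{div}\xi=0\text{ in }\Omega_f\}$. Let $H$ be the closure of $V$ in $L^2(\Omega)$, and define
$$a_\varepsilon(\xi,\varphi)=(\nabla\xi,\nabla\varphi)_{\Omega_f}+\varepsilon(\nabla\xi,\nabla\varphi)_{\Omega_s},\quad a_s(w,\psi)=(w,\psi)_{1,\Omega_s},\quad b(\varphi,p)=-(p,\operatorname{div}\varphi)_{\Omega_f}.$$
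Both the state and the adjoint equation are instances of the following system for $U=(\xi,w)$ with source $F=(f,g)$:
$$\begin{cases}(\xi_t,\varphi)_\Omega+a_\varepsilon(\xi,\varphi)+a_s(w,\varphi)+\mu(\xi(\cdot-r),\varphi)_{\Omega_s}=(f,\varphi)_\Omega\quad\forall\varphi\in V,\\ w_t-\xi=g\quad\text{in }\Omega_s,\\ U(0)=U_0=(\xi_0,w_0),\qquad \xi=z_0\quad\text{in }(-r,0)\times\Omega_s.\end{cases}\tag{2.1}$$

Put $\mathcal Y=L^2(\Omega)\times V_s$ and $\mathcal H=H\times V_s$, and let $\mathcal P:\mathcal Y\to\mathcal H$ be the orthogonal projection. Define $A(\xi,w)=(f,\xi|_{\Omega_s})$ for those $(\xi,w)\in V\times V_s$ for which some $f\in H$ satisfies $(f,\varphi)_\Omega=-a_\varepsilon(\xi,\varphi)-a_s(w,\varphi)$ on $V$. Then $(AU,U)_{\mathcal H}=-a_\varepsilon(\xi,\xi)$, and $1-A$ is onto by the Lax–Milgram lemma. Hence $A$ generates a contraction semigroup.

We understand (2.1) in the mild sense, successively on intervals of length $r$. This gives
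$$\|U\|_{C(\mathcal H)}\le C\big(\|U_0\|_{\mathcal H}+\|z_0\|_{L^2_r(H_s)}+\|F\|_{L^1(\mathcal Y)}\big).\tag{2.2}$$
For $F=(q,0)$ and $\xi=u\chi_{\Omega_f}+w_t\chi_{\Omega_s}$ we obtain the state $U[q]$. By density it is the weak solution of (1.2) in Peralta & Kunisch (2020).

We call $Y=(y,\vartheta)$ the *backward solution* with source $F$ if $Y(T-\cdot)$ solves (2.1) with source $F(T-\cdot)$, zero initial value and zero history. Define $\Lambda:V_s\to V_s$ by
$$a_s(\Lambda v,\psi)=\gamma_{s2}(v,\psi)_{\Omega_s}+\gamma_{s3}(\nabla v,\nabla\psi)_{\Omega_s}\qquad\forall\psi\in V_s.\tag{2.3}$$
With the Neumann Laplacian we have $\Lambda=\gamma_{s3}+(\gamma_{s2}-\gamma_{s3})(1-\Delta)^{-1}$, so $\Lambda$ is also bounded on $H^2(\Omega_s)$. The adjoint state $Y[q]$ is the backward solution with source
$$F[q]=\big(\gamma_f\chi_{\Omega_f}(\xi[q]-u_d)+\gamma_{s1}\chi_{\Omega_s}(\xi[q]-v_d),\,-\Lambda(w[q]-w_d)\big).\tag{2.4}$$
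Since $A^*=JAJ$ with $J(\xi,w)=(\xi,-w)$, the gradient of the reduced cost is $\alpha q+y[q]$. The unique optimal control is therefore characterized by
$$\alpha q^*+y[q^*]=0.\tag{2.5}$$

We impose the following conditions.

**(H1)** The initial velocity $\xi_0=u_0\chi_{\Omega_f}+v_0\chi_{\Omega_s}$ belongs to $V$, with $u_0\in H^2(\Omega_f)$ and $v_0,w_0\in H^2(\Omega_s)$. For some $p_0\in H^1(\Omega_f)$ we have $\partial_\nu w_0+\varepsilon\partial_\nu v_0=\partial_\nu u_0-p_0\nu$ on $\Gamma_s$. The history satisfies $z_0\in H^1_r(H_s)\cap L^2_r(V_s)$ and $z_0(0)=v_0$.

**(H2)** The targets satisfy $u_d\in H^1(L^2(\Omega_f))$, $v_d\in H^1(H_s)\cap L^2(V_s)$ and $w_d\in L^2(H^2(\Omega_s))$. For use in the discrete cost, $u_d$ is continued to $\Omega_s$ by an element of $L^2(V_s)$, for example by zero.

Both follow from hypothesis (A) of Peralta & Kunisch (2020). Let $N_0$ and $N_d$ be the sums of the norms appearing in (H1) and (H2), respectively. Green's formula and (H1) give an $f_0$ with $\|f_0\|_\Omega\le CN_0$ such that
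$$a_\varepsilon(\xi_0,\varphi)+a_s(w_0,\varphi)+b(\varphi,p_0)=(f_0,\varphi)_\Omega\qquad\forall\varphi\in W.\tag{2.6}$$
In particular $U_0\in D(A)$. The data of (2.1) are called *regular* if (H1) holds and
$$N:=N_0+\|f\|_{W^{1,1}(L^2(\Omega))}+\|g\|_{L^2(H^2(\Omega_s))}<\infty .$$

## 3. Discretization in space

### 3.1 *Finite element spaces*

We use the meshes of Peralta & Kunisch (2020, Section 5.1). They are quasi-uniform triangulations of $\Omega$ of size $h\le h_0$, where $h_0\le1$ is sufficiently small. The discrete structure $\Omega_{sh}$ is a union of triangles and is a convex polygon inscribed in $\Gamma_s$. We put $\Omega_{fh}=\Omega\setminus\overline\Omega_{sh}$. The set $\omega_h=\Omega_s\setminus\overline\Omega_{sh}\subset\Omega_{fh}$ contains no vertex and lies within distance $Ch^2$ of $\Gamma_s$.

Let $W_h\subset W$ consist of the continuous piecewise linear fields, enriched with cubic bubbles in $\Omega_{fh}$. Let $W_{sh}=W_h|_{\Omega_{sh}}$, and let $M_h$ be the continuous piecewise linear functions on $\Omega_{fh}$. The forms $a_{\varepsilon h},a_{sh},b_h$ arise from $a_\varepsilon,a_s,b$ on replacing $\Omega_f,\Omega_s$ by $\Omega_{fh},\Omega_{sh}$. The operator $\Lambda_h$ on $H^1(\Omega_{sh})$ arises from (2.3) in the same way. Set
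$$X_h=\{\varphi\in W_h:b_h(\varphi,\rho)=0\ \ \forall\rho\in M_h\}.$$
We denote by $P_h$ and $P_{sh}$ the $L^2$-projections onto $X_h$ and $W_{sh}$, by $R_{sh}$ the $a_{sh}$-projection onto $W_{sh}$, and by $i_h$ the piecewise linear interpolation.

We use the following facts; see Peralta & Kunisch (2020, (2.32) and (5.2)–(5.4)). The form $b$ satisfies the inf–sup condition on $W\times L^2(\Omega_f)$, and $b_h$ satisfies it on $W_h\times M_h$ uniformly in $h$. Furthermore,
$$\|v\|_{\omega_h}\le Ch\|v\|_{1,\Omega_s}\quad(v\in V_s),\qquad\|\varphi\|_{1,\Omega}\le Ch^{-1}\|\varphi\|_\Omega\quad(\varphi\in W_h).\tag{3.1}$$

Convexity has two further consequences. The domains $\Omega_{sh}$ are uniformly Lipschitz, so there are uniformly bounded extension operators $H^1(\Omega_{sh})\to V_s$. Also, each point of $\Omega_{fh}$ is joined to $\partial\Omega$ by a horizontal segment in $\Omega_{fh}$. Hence Poincaré's inequality holds uniformly on $\Omega_{fh}$ for functions vanishing on $\partial\Omega$.

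The displacement error is only of first order in $H^1$, but it is of second order when tested with $H^2$-functions. To record both properties, let $Z_h$ be the space $H^1(\Omega_{sh})$ with the Hilbert norm
$$[v]_h^2=h^2\|v\|_{1,\Omega_{sh}}^2+\|a_{sh}(v,\cdot)\|^2_{H^2(\Omega_s)'} .$$
By this definition, for $\psi\in H^2(\Omega_s)$ and $\psi'\in H^1(\Omega_{sh})$,
$$|a_{sh}(v,\psi')|\le[v]_h\big(\|\psi\|_{2,\Omega_s}+h^{-1}\|\psi-\psi'\|_{1,\Omega_{sh}}\big).\tag{3.2}$$

**Lemma 3.1** For $v\in H^1(\Omega_{sh})$ and $v'\in H^2(\Omega_s)$ we have
$$\|v\|_{\Omega_{sh}}+[R_{sh}v]_h+[\Lambda_hv]_h\le C[v]_h,\qquad [v'-R_{sh}v']_h+[\Lambda v'-\Lambda_hv']_h\le Ch^2\|v'\|_{2,\Omega_s}.$$

*Proof.* Let $\psi\in H^2(\Omega_s)$ solve $a_s(\psi,\cdot)=(v,\cdot)_{\Omega_{sh}}$, and extend $v$ to $\Omega_s$. By (3.1),
$$\|v\|^2_{\Omega_{sh}}=a_{sh}(v,\psi)+(v,\psi)_{1,\omega_h}\le C[v]_h\|\psi\|_{2,\Omega_s}\le C[v]_h\|v\|_{\Omega_{sh}} .$$
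The two statements on $R_{sh}$ follow from the identity $a_{sh}(v-R_{sh}v,\psi)=a_{sh}(v-R_{sh}v,\psi-i_h\psi)$ and interpolation estimates. The bound for $\Lambda_hv$ follows from
$$a_{sh}(\Lambda_hv,\psi)=\gamma_{s3}a_{sh}(v,\psi)+(\gamma_{s2}-\gamma_{s3})(v,\psi)_{\Omega_{sh}}.$$
Finally, for $\psi\in V_s$ the quantity $a_{sh}(\Lambda v'-\Lambda_hv',\psi)$ reduces to integrals over $\omega_h$. By (3.1) it is at most $Ch\|v'\|_{2,\Omega_s}\|\psi\|_{1,\omega_h}$. Apply this once to an extension of $\Lambda v'-\Lambda_hv'$, and once to $\psi\in H^2(\Omega_s)$, using (3.1) again. □

### 3.2 *A stationary interface problem*

In this subsection functions are complex valued and all forms are extended bilinearly. Let $\operatorname{Re}\kappa>0$ and $|\kappa|\le2$, and define $a_\kappa$, $a_{\kappa h}$ by substituting $\kappa$ for $\varepsilon$. Consider functionals
$$\ell(\varphi)=(f,\varphi)_\Omega+(G,\nabla\varphi)_{\Omega_s},\qquad\|f\|_\Omega+\|G\|_{1,\Omega_s}\le L.\tag{3.3}$$
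We seek $(\xi,p)\in W\times L^2(\Omega_f)$ such that
$$B((\xi,p),(\varphi,\rho)):=a_\kappa(\xi,\varphi)+b(\varphi,p)+b(\xi,\rho)=\ell(\varphi)\qquad\forall(\varphi,\rho)\in W\times L^2(\Omega_f).\tag{3.4}$$
Equivalently, $\xi\in V$ and $a_\kappa(\xi,\cdot)=\ell$ on $V$. Put
$$|||(\varphi,\rho)|||^2=\|\nabla\varphi\|_{\Omega_f}^2+|\kappa|\,\|\nabla\varphi\|^2_{\Omega_s}+\|\rho\|_{\Omega_f}^2 .$$
We have $|a_\kappa(\varphi,\bar\varphi)|\ge2^{-1/2}|||(\varphi,0)|||^2$. In this norm $b$ is bounded and satisfies the inf–sup condition, uniformly in $\kappa$. By the theory of mixed problems (Girault & Raviart, 1986), $B$ is therefore bounded and inf–sup stable uniformly in $\kappa$. The same holds for its discrete counterpart.

**Lemma 3.2** The solution of (3.4) satisfies
$$\|\xi\|_{2,\Omega_f}+\|p\|_{1,\Omega_f}+|\kappa|^{1/2}\|\xi\|_{2,\Omega_s}\le CM,\qquad M:=|\kappa|^{-1/2}L.$$

*Proof.* Since $\|\varphi\|_{1,\Omega}\le C|\kappa|^{-1/2}|||(\varphi,0)|||$, stability gives $|||(\xi,p)|||\le CM$.

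Let $\Phi_t$ be the flow of a field in $C_0^\infty(\Omega)$ that equals the unit tangent on $\Gamma_s$. It maps each of $\Omega_f$ and $\Omega_s$ onto itself, and $D\Phi_t=\mathrm{Id}+O(t)$. Write $v^t=v\circ\Phi_t$. A change of variables gives, for $|t|\le1$,
$$B((\xi^t-\xi,p^t-p),(\varphi,\rho))=\ell(\varphi^{-t}-\varphi)+O(|t|M)\,|||(\varphi,\rho)|||.$$
We have $\|\varphi^{-t}-\varphi\|_\Omega\le C|t|\|\varphi\|_{1,\Omega}$ and $\|G^t-G\|_{\Omega_s}\le C|t|\|G\|_{1,\Omega_s}$. After changing variables in the term with $G$, these yield $|\ell(\varphi^{-t}-\varphi)|\le C|t|L\|\varphi\|_{1,\Omega}$. Stability and the trace theorem in $\Omega_f$ now imply
$$\|\xi^t-\xi\|_{H^{1/2}(\Gamma_s)}\le C|t|M.$$
On $\Gamma_s$ the flow is translation in arc length, so $\|\xi\|_{H^{3/2}(\Gamma_s)}\le CM$.

In $\Omega_f$ the pair $(\xi,p)$ solves a Stokes problem with force $f$ and these Dirichlet values. The $H^2\times H^1$ regularity of this problem holds in convex polygons (Kellogg & Osborn, 1976) and in smooth domains (Temam, 2001), and hence in $\Omega_f$ by localization. This bounds the first two terms. In $\Omega_s$ we have $-\kappa\Delta\xi=f-\operatorname{div}G$, so $\|\xi\|_{2,\Omega_s}\le C(|\kappa|^{-1}L+M)$. □

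**Lemma 3.3** Let $\ell_h$ be a linear functional on $W_h$ with $|\ell(\varphi)-\ell_h(\varphi)|\le ChL\|\varphi\|_{1,\omega_h}$. Let $\xi_h\in X_h$ satisfy $a_{\kappa h}(\xi_h,\cdot)=\ell_h$ on $X_h$. Then
$$\|\xi-\xi_h\|_\Omega+h\|\xi-\xi_h\|_{1,\Omega}+[\xi-\xi_h]_h\le Ch^2|\kappa|^{-1}L.$$

*Proof.* For triples $x=(u,v,\pi)\in H^1(\Omega_{fh})\times H^1(\Omega_{sh})\times L^2(\Omega_{fh})$ define
$$B_h(x,x')=(\nabla u,\nabla u')_{\Omega_{fh}}+\kappa(\nabla v,\nabla v')_{\Omega_{sh}}+b_h(u',\pi)+b_h(u,\pi'),$$
$$|||x|||_h^2=\|\nabla u\|^2_{\Omega_{fh}}+|\kappa|\,\|\nabla v\|_{\Omega_{sh}}^2+\|\pi\|^2_{\Omega_{fh}},\qquad |x|_\omega=\|u\|_{1,\omega_h}+\|\pi\|_{\omega_h}.$$
A pair $(\varphi,\rho)\in W_h\times M_h$ is identified with the triple $(\varphi,\varphi,\rho)$. Let $x_h=(\xi_h,p_h)$, where $p_h$ is the discrete pressure.

Let $\tilde\xi\in H^2(\Omega)$ and $\tilde p\in H^1(\Omega)$ be bounded extensions of $\xi|_{\Omega_f}$ and $p$, and set $x=(\tilde\xi,\xi,\tilde p)$. For every discrete $y=(\varphi,\rho)$, equation (3.4) gives
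$$B_h(x,y)-\ell(\varphi)=(\nabla\tilde\xi-\tilde p\,\mathrm{Id}-\kappa\nabla\xi,\nabla\varphi)_{\omega_h}-(\rho,\operatorname{div}\tilde\xi)_{\omega_h}.$$
By (3.1), Lemma 3.2 and the assumption on $\ell_h$,
$$|B_h(x,y)-\ell(\varphi)|+|B_h(x-x_h,y)|\le ChM|y|_\omega .\tag{3.5}$$
Because $\omega_h$ belongs to the discrete fluid domain, $|y|_\omega\le C|||y|||_h$ with no loss in $\kappa$.

Let $x_I$ consist of $i_h\xi$ and a Clément interpolant of $\tilde p$. On $\Omega_{fh}$ we have $i_h\xi=i_h\tilde\xi$, so $|||x-x_I|||_h\le ChM$. Discrete stability, (3.5) and the bound $|x|_\omega\le ChM$ yield
$$|||x-x_h|||_h+|x_h|_\omega+|x_I|_\omega\le ChM.\tag{3.6}$$
Together with $\|\xi-\tilde\xi\|_{1,\omega_h}\le Ch|\kappa|^{-1}L$, this proves the $H^1$-estimate.

Now let $\ell'$ be another functional of the form (3.3), with associated $L',M',x',x'_I$. Test the exact problem for $\ell'$ with $(\xi,p)$. The result differs from $B_h(x',x)$ by integrals over $\omega_h$ in which (3.1) applies to both factors. Hence
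$$|\ell'(\xi)-B_h(x',x)|\le Ch^2MM'.$$
By (3.5) for $x'$ and by (3.6), the same bound holds for $|\ell'(\xi_h)-B_h(x',x_h)|$. Therefore
$$|\ell'(\xi-\xi_h)|\le|B_h(x-x_h,x'-x_I')|+|B_h(x-x_h,x'_I)|+Ch^2MM'\le Ch^2|\kappa|^{-1}LL'.$$
The choice $\ell'=(f',\cdot)_\Omega$ gives the $L^2$-estimate. For $\psi\in H^2(\Omega_s)$ choose $\ell'=a_s(\psi,\cdot)$, and bound $(\psi,\xi-\xi_h)_{1,\omega_h}$ by (3.1) and the $H^1$-estimate. This gives the estimate in $Z_h$. □

If $\tilde u_0\in H^2(\Omega)$ extends $u_0$, then $(\nabla\xi_0,\nabla\cdot)_\Omega$ has the form (3.3) with $f=-\Delta\tilde u_0$ and $G=\nabla(v_0-\tilde u_0)$. Apply Lemma 3.3 with $\kappa=1$ and $\ell_h=\ell$. The minimizing property of $P_h$ and the inverse estimate then give
$$\|\xi_0-P_h\xi_0\|_{1,\Omega}\le ChN_0.\tag{3.7}$$

## 4. Full discretization of the symmetric formulation

### 4.1 *The scheme and its stability*

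Let $T/r$, $r/\tau_r$ and $\tau_r/\tau$ be integers, with $\tau\le1/4$. Put $t_n=n\tau$, $J_n=(t_{n-1},t_n]$, $N_\tau=T/\tau$ and $m=r/\tau$. A sequence $(v^n)$ is identified with the function equal to $v^n$ on $J_n$, and $\partial_\tau v^n=(v^n-v^{n-1})/\tau$. For sources, $f^n$ and $g^n$ denote the means over $J_n$. The operator $\Pi_r$ takes means over the cells of length $\tau_r$ in $(-r,0)$.

Let $\mathcal Y_h=L^2(\Omega)\times H^1(\Omega_{sh})$, with norm $\|\cdot\|_h$. Then $\mathcal P_h=(P_h,R_{sh})$ is the orthogonal projection onto $\mathcal H_h=X_h\times W_{sh}$. The approximation $U_{kh}=(\xi^n,w^n)_{n}$, with values in $\mathcal H_h$, is defined for $1\le n\le N_\tau$ by
$$\begin{cases}(\partial_\tau\xi^n,\varphi)_\Omega+a_{\varepsilon h}(\xi^n,\varphi)+a_{sh}(w^n,\varphi)+\mu(\xi^{n-1-m},\varphi)_{\Omega_{sh}}=(f^n,\varphi)_\Omega\quad\forall\varphi\in X_h,\\ \partial_\tau w^n-\xi^n=R_{sh}g^n\quad\text{in }\Omega_{sh},\end{cases}\tag{4.1}$$
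with starting values
$$U^0=\mathcal P_hU_0,\qquad\xi^{n-1-m}=(\Pi_rz_{0h})(\cdot-r)|_{J_n}\quad(1\le n\le m).\tag{4.2}$$
For $F=(q,0)$ this is scheme (6.25) of Peralta & Kunisch (2020) with the pressure eliminated.

The discrete history $z_{0h}\in L^2_r(W_{sh})$ may be $P_{sh}z_0$ or any function with
$$\|z_{0h}-P_{sh}z_0\|_{L^2_r(L^2(\Omega_{sh}))}\le C_0h^2,\tag{4.3}$$
in which case $C_0$ is added to $N_0$. The choice made in that paper satisfies (4.3) under its hypothesis (A), by its estimate (5.26).

For $\mu=0$ we write (4.1) as $\partial_\tau U^n=A_hU^n+\mathcal P_hF^n$, which defines $A_h$ on $\mathcal H_h$. We also allow $h=0$, meaning that the continuous spaces and forms are used. The solution is then denoted by $U_k$. Finally, put $\|\varphi\|_{\varepsilon,h}^2=\|\varphi\|_\Omega^2+a_{\varepsilon h}(\varphi,\varphi)$.

**Lemma 4.1** Let $h\ge0$. Consider (4.1) with arbitrary starting values and with $(f^n,\cdot)_\Omega$ replaced by functionals satisfying $|\ell^n(\varphi)|\le L_1^n\|\varphi\|_\Omega+L_2^n\|\varphi\|_{\varepsilon,h}$. Then
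$$\max_{0\le n\le N_\tau}\|U^n\|_h\le C\Big(\|U^0\|_h+|\mu|\tau\sum_{j=-m}^{-1}\|\xi^j\|_{\Omega_{sh}}+\|L_1\|_{L^1(I)}+\|L_2\|_{L^2(I)}+\|g\|_{L^1(H^1(\Omega_{sh}))}\Big).$$

*Proof.* Testing with $U^n$ and using Young's inequality gives
$$\|U^n\|_h^2-\|U^{n-1}\|_h^2\le2\tau S^n\|U^n\|_h+\tau(L_2^n)^2,$$
where $S^n=L_1^n+L_2^n+\|g^n\|_{1,\Omega_{sh}}+|\mu|\,\|\xi^{n-1-m}\|_{\Omega_{sh}}$. Summation yields
$$\max_{0\le j\le n}\|U^j\|_h\le\|U^0\|_h+\|L_2\|_{L^2(I)}+2\tau\sum_{j=1}^nS^j.$$
The delayed terms involve only earlier indices, so the discrete Gronwall lemma completes the proof. □

For a sequence of polynomial growth let $\hat v=\sum_{n\ge1}v^n\zeta^n$, where $\zeta$ lies on the circle $|\zeta|^2=1-2\tau$. Parseval's identity reads
$$\|\hat v\|_\circ^2:=\frac\tau{2\pi}\int_0^{2\pi}\|\hat v\|^2\,d(\arg\zeta)=\tau\sum_{n\ge1}(1-2\tau)^n\|v^n\|^2,\tag{4.4}$$
and $e^{-4t_n}\le(1-2\tau)^n\le e^{-2t_n}$. Let $\delta=(1-\zeta)/\tau$, and let $\mathbf 1$ be the constant sequence. Then
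$$\widehat{\partial_\tau v}=\delta(\hat v-\hat{\mathbf 1}v^0),\qquad\operatorname{Re}\delta=1+\frac\tau2|\delta|^2 .\tag{4.5}$$
Define
$$\kappa=\varepsilon+\frac1\delta,\qquad\beta=\frac1{|\delta|}+\frac1{1+(\varepsilon+\tau)|\delta|^2}.$$
We have $\operatorname{Re}\kappa>0$ and $\max\{\varepsilon,|\delta|^{-1}\}\le|\kappa|\le2$. It follows that
$$1\le|\delta|\beta\le\frac C{\sqrt{\varepsilon+\tau}},\qquad\frac{|\delta|\beta}{|\kappa|}\le\frac1{|\kappa|}+\frac{|\delta|^2}{1+\varepsilon|\delta|^2}\le2\min\{\varepsilon^{-1},|\delta|^2\}.\tag{4.6}$$

**Lemma 4.2** For $h\ge0$ we have $\|(\delta-A_h)^{-1}\|\le C\beta$.

*Proof.* Let $(\delta-A_h)U=F=(f,g)\in\mathcal H_h$, and put $\Theta=\|F\|_h\|U\|_h$. The real part of the energy identity and (4.5) give
$$\Big(1+\frac\tau2|\delta|^2\Big)\|U\|_h^2+a_{\varepsilon h}(\xi,\bar\xi)\le\Theta .$$
Since $\delta w=\xi+g$, we get $\varepsilon|\delta|^2\|w\|_{1,\Omega_{sh}}^2\le2\Theta+2\varepsilon\|F\|_h^2$. Combining the two inequalities gives
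$$\|w\|^2_{1,\Omega_{sh}}\le4\beta\Theta+2\beta^2\|F\|_h^2.$$
Testing only the first equation with $\bar\xi$ yields
$$\delta\|\xi\|_\Omega^2=(f,\bar\xi)_\Omega+a_{sh}(w,\bar g)-a_{\varepsilon h}(\xi,\bar\xi)-\bar\delta\|w\|^2_{1,\Omega_{sh}},$$
so $\|\xi\|_\Omega^2\le\|w\|^2_{1,\Omega_{sh}}+2\beta\Theta$. Altogether $\|U\|_h^2\le10\beta\|F\|_h\|U\|_h+4\beta^2\|F\|_h^2$, which proves the claim. □

Part (iii) of the next lemma is what prevents a loss of order when $\gamma_{s3}>0$.

**Lemma 4.3** Let $U=(\xi,w)$ solve (4.1) with zero starting values.

(i) If $h>0$, $g=0$ and the right-hand sides satisfy $|\ell^n(\varphi)|\le h^2L^n\|\varphi\|_{1,\Omega}$, then $\|U\|_{L^2(\mathcal Y_h)}\le CE_h\|L\|_{L^2(I)}$.

(ii) If $h\ge0$ and $F^n=\partial_\tau D^n$ with $D^0=0$, then $\|U\|_{L^2(\mathcal Y_h)}\le C(\varepsilon+\tau)^{-1/2}\|D\|_{L^2(\mathcal Y_h)}$.

(iii) If $h>0$, $f=0$ and $\|g\|_{L^2(Z_h)}\le h^2L$, then
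$$\|\xi\|_Q+\|w\|_{L^2(L^2(\Omega_{sh}))}\le CE_hL,\qquad\|w\|_{L^2(H^1(\Omega_{sh}))}\le ChL.$$

*Proof.* Note that $h^2(\varepsilon+h^2)^{-1/2}\le2E_h$. The inverse estimate gives $(\varepsilon+h^2)\|\varphi\|_{1,\Omega}^2\le C\|\varphi\|^2_{\varepsilon,h}$ on $W_h$, so (i) follows from Lemma 4.1.

Let $U'$ be the solution with the same source and $\mu=0$. Lemma 4.1 gives $\|U-U'\|_{L^2(\mathcal Y_h)}\le C\|\xi'\|_Q$. We may therefore assume $\mu=0$ in (ii) and (iii). Continue $D$, respectively $g$, by zero for $n>N_\tau$. In case (ii) we have $\hat U=\delta(\delta-A_h)^{-1}\mathcal P_h\hat D$, and the claim follows from Lemma 4.2, (4.6) and (4.4).

In case (iii), Lemma 4.1 gives $\|U\|_{L^2(\mathcal Y_h)}\le ChL$. Eliminating $\hat w$ from the transformed equations leads to
$$\delta(\hat\xi,\varphi)_\Omega+a_{\kappa h}(\hat\xi,\varphi)+\delta^{-1}(\hat\xi,\varphi)_{\Omega_{sh}}=-\delta^{-1}a_{sh}(\hat g,\varphi)\qquad\forall\varphi\in X_h.$$
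Given $f'\in X_h$, let $\psi_h$ be the first component of $(\delta-A_h)^{-1}(f',0)$. It solves the same symmetric equation with right-hand side $(f',\varphi)_\Omega$. Hence
$$(\hat\xi,f')_\Omega=-\delta^{-1}a_{sh}(\hat g,\psi_h).$$
Moreover $a_{\kappa h}(\psi_h,\cdot)=(f'',\cdot)_\Omega$ on $X_h$, where $f''=f'-\delta\psi_h-\delta^{-1}\chi_{\Omega_{sh}}\psi_h$. Lemma 4.2 gives $\|f''\|_\Omega\le C|\delta|\beta\|f'\|_\Omega$. Let $\psi$ be the velocity solving (3.4) with $\ell=(f'',\cdot)_\Omega$. By Lemmas 3.2 and 3.3,
$$\|\psi\|_{2,\Omega_s}+h^{-1}\|\psi-\psi_h\|_{1,\Omega}\le C|\kappa|^{-1}|\delta|\beta\|f'\|_\Omega .$$
Now (3.2) and $|\delta\kappa|\ge1$ imply $\|\hat\xi\|_\Omega\le C|\delta|\beta[\hat g]_h$. Together with the first bound, (4.4) and (4.6) give
$$\|\xi\|_Q\le C\min\{h,h^2\varepsilon^{-1/2}\}L\le CE_hL.$$
The $L^2$-bound for $w$ follows by summing $\partial_\tau w=\xi+R_{sh}g$ and applying Lemma 3.1. □

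### 4.2 *Regularity and error estimates*

We first compare the time-discrete and fully discrete solutions in the absence of delay.

**Lemma 4.4** Let $\mu=0$ and let the data be regular. Then
$$\|\partial_\tau U_k\|_{L^2(\mathcal Y)}+\|\partial_\tau U_{kh}\|_{L^2(\mathcal Y_h)}+\|w_k\|_{L^2(H^2(\Omega_s))}\le CN.\tag{4.7}$$
Moreover $U_k-U_{kh}=e_1+(0,e_2)$, where $\|e_1\|_{L^2(\mathcal Y_h)}\le CE_hN$ and $\|e_2\|_{L^2(Z_h)}\le Ch^2N$.

*Proof.* Continue both schemes to all $n$ with $f^n=f^{N_\tau}$ and $g^n=0$ for $n>N_\tau$. Set $f^0=f^1$.

*Step 1: difference quotients.* Let $h\ge0$ and $\eta^n=\partial_\tau\xi^n$ for $n\ge1$. Define $\eta^0$ in $X_h$, or in $H$ if $h=0$, by
$$(\eta^0,\varphi)_\Omega=(f^0,\varphi)_\Omega-a_{\varepsilon h}(\xi^0,\varphi)-a_{sh}(w^0,\varphi).$$
For $h=0$, (2.6) gives $\|\eta^0\|_\Omega\le CN$. For $h>0$ and $\varphi\in X_h$, (3.7), (3.1) and (2.6) give
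$$a_{\varepsilon h}(\xi^0,\varphi)+a_{sh}(w^0,\varphi)=(f_0,\varphi)_\Omega-b(\varphi,p_0)+O(hN_0)\|\varphi\|_{1,\Omega}.$$
With an extension $\tilde p_0\in H^1(\Omega)$ and its Clément interpolant $\rho_h$,
$$b(\varphi,p_0)=b_h(\varphi,\tilde p_0-\rho_h)+(\tilde p_0,\operatorname{div}\varphi)_{\omega_h}=O(hN_0)\|\varphi\|_{1,\Omega}.$$
The inverse estimate again yields $\|\eta^0\|_\Omega\le CN$.

Taking differences in (4.1), we see that $(\eta^n,\xi^n|_{\Omega_{sh}})$ solves (4.1) with zero second source and with first right-hand side $(\partial_\tau f^n,\varphi)_\Omega-a_{sh}(g^n,\varphi)$. We have $\tau\sum_n\|\partial_\tau f^n\|_\Omega\le CN$, and
$$a_{sh}(g^n,\varphi)=(g^n-\Delta g^n,\varphi)_{\Omega_s}+(\partial_\nu g^n,\varphi)_{\Gamma_s}-(g^n,\varphi)_{1,\omega_h}.$$
The last two terms are controlled by the norm of $\varphi$ in $H^1(\Omega_{fh})$. Thus $|a_{sh}(g^n,\varphi)|\le C\|g^n\|_{2,\Omega_s}\|\varphi\|_{\varepsilon,h}$, and Lemma 4.1 applies. Beyond $N_\tau$ these sources vanish and the energy does not increase. Hence
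$$\sup_{n\ge0}\big(\|\eta^n\|_\Omega+\|\xi^n\|_{1,\Omega_{sh}}\big)\le CN.$$
Since $\partial_\tau w=\xi+R_{sh}g$, we conclude with (4.4) and (4.5) that, in the norm of $\mathcal Y_h$,
$$\|\widehat{\partial_\tau U}\|_\circ+\|\hat U\|_\circ\le CN\qquad(h\ge0).\tag{4.8}$$

*Step 2: spatial regularity.* Put $v=\delta^{-1}\hat g+\hat{\mathbf 1}w_0$. Then
$$\hat w_k=\delta^{-1}\hat\xi_k+v,\qquad \hat w_{kh}=\delta^{-1}\hat\xi_{kh}+R_{sh}v.$$
Consequently $a_\kappa(\hat\xi_k,\cdot)=\ell$ on $V$, where
$$\ell(\varphi)=(\hat f-\widehat{\partial_\tau\xi_k},\varphi)_\Omega-(\hat w_k,\varphi)_{\Omega_s}-(\nabla v,\nabla\varphi)_{\Omega_s}.$$
This has the form (3.3) with $L=\|\hat f-\widehat{\partial_\tau\xi_k}\|_\Omega+\|\hat w_k\|_{1,\Omega_s}+\|v\|_{2,\Omega_s}$, and $\|L\|_\circ\le CN$ by (4.8). Lemma 3.2 and $|\delta\kappa|\ge1$ give $\|\hat w_k\|_{2,\Omega_s}\le CL$. This completes the proof of (4.7).

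*Step 3: comparison at one frequency.* Define $\ell_h$ by replacing $\Omega_s$ with $\Omega_{sh}$ in $\ell$. By (3.1), Lemma 3.3 applies. Denote its discrete solution by $\xi^R$, and put
$$w^R=\delta^{-1}\xi^R+R_{sh}v,\qquad U^R=(\xi^R,w^R),\qquad\rho=\hat\xi_k-\xi^R.$$
Since $\hat w_k-w^R=\delta^{-1}\rho+v-R_{sh}v$, Lemmas 3.1 and 3.3 give
$$\|\rho\|_\Omega\le Ch^2|\kappa|^{-1}L,\qquad[\hat w_k-w^R]_h\le Ch^2L.\tag{4.9}$$
By construction, for $\varphi\in X_h$,
$$a_{\varepsilon h}(\xi^R,\varphi)+a_{sh}(w^R,\varphi)=(\hat f-\delta(\hat\xi_k-\hat{\mathbf 1}\xi_0),\varphi)_\Omega-\delta^{-1}(\rho,\varphi)_{\Omega_{sh}}.$$
Subtracting this from the transformed scheme gives
$$(\delta-A_h)(\hat U_{kh}-U^R)=\mathcal P_h(\delta\rho+\delta^{-1}\chi_{\Omega_{sh}}\rho,\,0).$$
From Lemma 4.2, (4.9) and (4.6) we obtain
$$\|\hat\xi_k-\hat\xi_{kh}\|_\Omega+\|w^R-\hat w_{kh}\|_{1,\Omega_{sh}}\le Ch^2\min\{\varepsilon^{-1},|\delta|^2\}L.\tag{4.10}$$

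*Step 4: splitting of frequencies.* Let $\mathcal G$ be the part of the circle where $\min\{\varepsilon^{-1},|\delta|^2\}\le h^{-4/3}$. On $\mathcal G$ the right-hand side of (4.10) is at most $CE_hL$. Outside $\mathcal G$ we have $\varepsilon<h^{4/3}$ and $|\delta|^{-1}<h^{2/3}\le2E_h$. There we use instead
$$\hat U_k-\hat U_{kh}=\delta^{-1}\big(\widehat{\partial_\tau U_k}-\widehat{\partial_\tau U_{kh}}\big)+\hat{\mathbf 1}(U_0-\mathcal P_hU_0),$$
together with (4.8) and $\|U_0-\mathcal P_hU_0\|_h\le ChN$.

Put $\hat e_2=\chi_{\mathcal G}(\hat w_k-w^R)$ and $\hat e_1=\hat U_k-\hat U_{kh}-(0,\hat e_2)$. We have shown that $\|\hat e_1\|_\circ\le CE_hN$ in $\mathcal Y_h$ and $\|\hat e_2\|_\circ\le Ch^2N$ in $Z_h$. Let $e_i^n$ be the real part of the coefficient of $\zeta^n$ in the Fourier expansion of $\hat e_i$. Bessel's inequality gives the asserted decomposition. □

**Lemma 4.5** If $\mu=0$ and the solution of (2.1) belongs to $H^1(\mathcal H)$, then $\|U-U_k\|_{L^2(\mathcal H)}\le CE_\tau\|U_t\|_{L^2(\mathcal H)}$.

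*Proof.* The mean $\bar U^n$ of a mild solution over $J_n$ lies in $D(A)$ and satisfies
$$\tau^{-1}(U(t_n)-U(t_{n-1}))=A\bar U^n+\mathcal PF^n.$$
Set $e^n=\bar U^n-U_k^n$ and $D^n=\bar U^n-U(t_n)$, with $e^0=D^0=0$. Then $\partial_\tau e=Ae+\partial_\tau D$. Both $D$ and $U-\bar U$ are bounded in $L^2(\mathcal H)$ by $\tau\|U_t\|_{L^2(\mathcal H)}$. Now apply Lemma 4.3(ii). □

**Theorem 4.6** For every $\mu\in\mathbb R$ and regular data, the solution of (2.1) satisfies
$$\|U\|_{H^1(\mathcal H)}+\|\xi\|_{L^2(V_s)}+\|w\|_{L^2(H^2(\Omega_s))}\le CN.$$

*Proof.* Let $\mu=0$ and suppose first that $g\in C^1(H^2(\Omega_s))$. Since $U_0\in D(A)$ and $\mathcal PF\in W^{1,1}(\mathcal H)$, the solution is classical (Engel & Nagel, 2000, Section VI.7). By Lemma 4.5, $U_k\to U$ in $L^2(\mathcal H)$ as $\tau\to0$. By (4.7), the piecewise linear interpolants of $U_k$ have the same limit and are bounded by $CN$ in $H^1(\mathcal H)$. Weak lower semicontinuity and $\xi|_{\Omega_s}=w_t-g$ give the estimate. Density and (2.2) extend it to all $g\in L^2(H^2(\Omega_s))$.

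For $\mu\neq0$, apply this result successively on $(0,r),(0,2r),\dots,(0,T)$ with the first source
$$\tilde f=f-\mu\chi_{\Omega_s}\xi(\cdot-r).\tag{4.11}$$
At each stage the previous one and the condition $z_0(0)=v_0$ show that $\tilde f$ has $W^{1,1}$-norm at most $CN$. □

**Theorem 4.7** For every $\mu\in\mathbb R$ and regular data we have $U-U_{kh}=e_1+(0,e_2)$, where
$$\|e_1\|_{L^2(\mathcal Y_h)}\le C(E_\tau+E_h)N+CE_r\|z_{0t}\|_{L^2_r(H_s)},\qquad\|e_2\|_{L^2(Z_h)}\le Ch^2N.$$

*Proof.* Regard $U$ as a solution without delay with source $(\tilde f,g)$, where $\tilde f$ is given by (4.11). Let $\tilde U$ be the corresponding fully discrete solution without delay. By Lemmas 4.4 and 4.5 and Theorem 4.6, $U-\tilde U$ has a decomposition of the required kind, without the term $E_r$. In addition $\|\partial_\tau\tilde\xi\|_Q\le CN$.

Let $d^n$ be the mean of $\xi(\cdot-r)|_{\Omega_s}$ over $J_n$. Let $d_h^n$ be the history value in (4.2) for $n\le m$, and $d_h^n=\tilde\xi^{n-1-m}$ for $n>m$. Then $U_{kh}-\tilde U$ solves (4.1) with zero starting values, zero second source and right-hand side
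$$\mu(d^n,\varphi)_{\omega_h}+\mu(d^n-d^n_h,\varphi)_{\Omega_{sh}}.$$
We estimate in $L^2(\mathcal Y_h)$ the response to each part.

The first part is at most $Ch^2\|d^n\|_{1,\Omega_s}\|\varphi\|_{1,\Omega}$ by (3.1). It contributes $CE_hN$ by Lemma 4.3(i), Theorem 4.6 and (H1).

For $n>m$ put $j=n-m$, and let $\bar\xi^j$ be the mean of $\xi$ over $J_j$. Then $d^n-d_h^n=(\bar\xi^j-\tilde\xi^j)+\tau\partial_\tau\tilde\xi^j$. By Lemma 4.1 these terms contribute $C(E_\tau+E_h)N$.

For $n\le m$ we have $d^n-d_h^n=\sigma^n+\Pi_r(z_0-z_{0h})(\cdot-r)|_{J_n}$, where $\sigma^n$ is the mean over $J_n$ of
$$\sigma=\chi_{(0,r)\times\Omega_{sh}}\,(z_0-\Pi_rz_0)(\cdot-r).$$
The second summand contributes $Ch^2N$ by (4.3). If $U_\sigma=(\xi_\sigma,w_\sigma)$ denotes the response to the source $(\mu\sigma,0)$, we have therefore proved
$$\|U_{kh}-\tilde U-U_\sigma\|_{L^2(\mathcal Y_h)}+\|\xi_{kh}-\xi-\xi_\sigma\|_Q\le C(E_\tau+E_h)N.\tag{4.12}$$

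Finally, $\|\sigma\|_Q\le\tau_r\|z_{0t}\|_{L^2_r(H_s)}$, and $\sigma^n=\partial_\tau D^n$ with $D^n=\int_0^{t_n}\sigma\,dt$. This integral vanishes at all multiples of $\tau_r$, so $\|D\|_Q\le\tau_r\|\sigma\|_Q$. Lemmas 4.1 and 4.3(ii) give
$$\|U_\sigma\|_{L^2(\mathcal Y_h)}\le C\min\{\tau_r,\tau_r^2\varepsilon^{-1/2}\}\|z_{0t}\|_{L^2_r(H_s)}\le CE_r\|z_{0t}\|_{L^2_r(H_s)}.\qquad\square$$

## 5. Error analysis for the optimal control problem

### 5.1 *Regularity of the optimal control*

To apply Theorem 4.7 we need a time derivative of $q^*$. Bootstrapping in (2.5) does not provide one uniformly in $\varepsilon$, so we use the coercivity of the cost.

**Theorem 5.1** Under (H1) and (H2) we have $\|q^*\|_{H^1(L^2(\Omega))}\le C(N_0+N_d)$.

*Proof.* Write $y[q]=\mathcal Kq+y[0]$. The operator $\mathcal K$ is the Hessian of the tracking term and is therefore nonnegative on $Q$. By (2.2) it maps $Q$ boundedly into $C(L^2(\Omega))$. Let $Q^1=H^1(L^2(\Omega))$. Theorem 4.6, applied first to the state and then to the adjoint state, gives $\|y[0]\|_{Q^1}\le C(N_0+N_d)$.

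Let $\mathcal T(t)U_0$ be the solution of (2.1) with zero source and zero history. With zero initial value and history, the solution for a source $F$ is $U(t)=\int_0^t\mathcal T(s)\mathcal PF(t-s)\,ds$. If $F\in H^1(\mathcal Y)$, it follows that
$$U_t(t)=\int_0^t\mathcal T(s)\mathcal PF_t(t-s)\,ds+\mathcal T(t)\mathcal PF(0).$$
Use this formula for the state and, in reversed time, for the adjoint state. The two boundary terms involve $q(0)$ and the state at time $T$. Hence $\mathcal K$ is bounded on $Q^1$ and
$$\|(\mathcal Kq)_t-\mathcal K(q_t)\|_Q\le C\big(\|q(0)\|_\Omega+\|q\|_Q\big).$$

Now let $q\in Q^1$, $s\in[0,1]$ and $\phi=(\alpha+s\mathcal K)q$. The properties of $\mathcal K$ give, in turn,
$$\alpha\|q\|_Q\le\|\phi\|_Q,\qquad\alpha\|q(0)\|_\Omega\le\|\phi(0)\|_\Omega+C\|q\|_Q,$$
$$\alpha\|q_t\|_Q\le\|\phi_t\|_Q+C\big(\|q(0)\|_\Omega+\|q\|_Q\big).$$
Thus $\|q\|_{Q^1}\le C\|(\alpha+s\mathcal K)q\|_{Q^1}$ uniformly in $s$. By the method of continuity, $\alpha+\mathcal K$ is invertible on $Q^1$ with the same bound. The theorem follows because $q^*$ is the only solution in $Q$ of $(\alpha+\mathcal K)q^*=-y[0]$. □

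### 5.2 *Discrete optimal control problem*

Let $U_{kh}[q]=(\xi_{kh},w_{kh})$ solve (4.1), (4.2) with $F=(q,0)$, and define
$$j_{kh}(q)=\frac12\int_I\gamma_f\|\xi_{kh}-u_d\|^2_{\Omega_{fh}}+\gamma_{s1}\|\xi_{kh}-v_d\|_{\Omega_{sh}}^2+a_{sh}(\Lambda_h(w_{kh}-w_d),w_{kh}-w_d)\,dt+\frac\alpha2\|q\|_Q^2.$$
Projecting the targets as in (7.6) of Peralta & Kunisch (2020) changes $j_{kh}$ only by a constant.

Discrete backward solutions are defined by (4.1), with zero starting values, after the reversal $n\mapsto N_\tau+1-n$. Summation by parts shows that $j_{kh}'(q)=\alpha q+y_{kh}[q]$, where $Y_{kh}[q]=(y_{kh},\vartheta_{kh})$ is the discrete backward solution with source
$$F_{kh}[q]=\big(\gamma_f\chi_{\Omega_{fh}}(\xi_{kh}-u_d)+\gamma_{s1}\chi_{\Omega_{sh}}(\xi_{kh}-v_d),\,-\Lambda_h(w_{kh}-w_d)\big).$$
The minimizer $q_{kh}^*=-y_{kh}[q^*_{kh}]/\alpha$ over $Q$ is thus piecewise constant in time with values in $W_h$. It is therefore also the solution of the fully discrete problem (7.9) of that paper. Stars will denote optimal states and adjoint states. We can now prove the main result.

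**Theorem 5.2** Assume (H1), (H2) and the conditions on the discretization in Sections 3.1 and 4.1. Let $E$ be given by (1.4). There is a constant $C$, independent of $\varepsilon\in[0,1]$, $h$, $\tau$, $\tau_r$ and the data, such that
$$\begin{aligned}&\|q^*-q^*_{kh}\|_Q+\|\xi^*-\xi^*_{kh}\|_Q+\|y^*-y^*_{kh}\|_Q\\&\qquad+\|w^*-w_{kh}^*\|_{L^2(L^2(\Omega_{sh}))}+\|\vartheta^*-\vartheta^*_{kh}\|_{L^2(L^2(\Omega_{sh}))}\le CE\,(N_0+N_d)\end{aligned}\tag{5.1}$$
and
$$\|w^*-w_{kh}^*\|_{L^2(H^1(\Omega_{sh}))}+\|\vartheta^*-\vartheta^*_{kh}\|_{L^2(H^1(\Omega_{sh}))}\le C(E+h)(N_0+N_d).\tag{5.2}$$

*Proof.* Put $N_*=N_0+N_d$. By Theorems 5.1 and 4.6, the optimal state and the time-reversed optimal adjoint state both have regular data with $N\le CN_*$.

Let $q\in Q$ be arbitrary and set $R=EN_*+\|q-q^*\|_Q$. Theorem 4.7 and Lemma 4.1 give
$$U^*-U_{kh}[q]=(e_\xi,e_w)+(0,e_2),\qquad\|(e_\xi,e_w)\|_{L^2(\mathcal Y_h)}\le CR,\qquad\|e_2\|_{L^2(Z_h)}\le Ch^2N_*.\tag{5.3}$$
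Let $\tilde Y$ be the discrete backward solution with the exact source $F[q^*]$. By Theorem 4.7, $Y^*-\tilde Y$ has a decomposition with the same bounds. The difference $Y_{kh}[q]-\tilde Y$ is the discrete backward solution with source $F_{kh}[q]-F[q^*]=F_1+F_2+F_3$, where
$$\begin{aligned}F_1&=\big(-(\gamma_f\chi_{\Omega_{fh}}+\gamma_{s1}\chi_{\Omega_{sh}})e_\xi,\ \Lambda_he_w\big),\\F_2&=\big(\chi_{\omega_h}(\gamma_f(\xi^*-u_d)-\gamma_{s1}(\xi^*-v_d)),\ 0\big),\\F_3&=\big(0,\ \Lambda_he_2+(\Lambda-\Lambda_h)(w^*-w_d)\big).\end{aligned}$$

By Lemma 4.1, the response to $F_1$ is at most $CR$ in $L^2(\mathcal Y_h)$. The functions $\xi^*,u_d,v_d$ are bounded by $CN_*$ in $L^2(V_s)$, so (3.1) and Lemma 4.3(i) bound the response to $F_2$ by $CE_hN_*$. By Lemma 3.1, the second component of $F_3$ is at most $Ch^2N_*$ in $L^2(Z_h)$, so Lemma 4.3(iii) applies to it.

We add these bounds and recall that $\|v\|_{\Omega_{sh}}+h\|v\|_{1,\Omega_{sh}}\le C[v]_h$. The result is
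$$\begin{aligned}\|y^*-y_{kh}[q]\|_Q+\|\vartheta^*-\vartheta_{kh}[q]\|_{L^2(L^2(\Omega_{sh}))}&\le CR,\\ \|\vartheta^*-\vartheta_{kh}[q]\|_{L^2(H^1(\Omega_{sh}))}&\le C(R+hN_*).\end{aligned}\tag{5.4}$$
As in Meidner & Vexler (2008), the strong convexity of $j_{kh}$ and (2.5) give
$$\alpha\|q^*-q_{kh}^*\|_Q\le\|j'_{kh}(q^*)\|_Q=\|y_{kh}[q^*]-y^*\|_Q.$$
Taking $q=q^*$ in (5.4) proves the estimate for the control. The remaining estimates follow from (5.3) and (5.4) with $q=q_{kh}^*$. □

**Corollary 5.3** Under the assumptions of Theorem 5.2, and for every $\gamma_{s3}\ge0$, the left-hand side of (5.1) is at most
$$C\Big(\frac{\tau+\tau_r^2}{\sqrt\varepsilon}+\frac{h^2}\varepsilon\Big)(N_0+N_d)\quad\text{if }0<\varepsilon\le1,$$
and at most $C(\tau^{1/2}+\tau_r+h^{2/3})(N_0+N_d)$ for all $0\le\varepsilon\le1$.

**Remark 5.4** Since $E_r\le E_\tau$ for $\tau_r\le\sqrt\tau$, the initial history can be stored on a grid of width about $\sqrt\tau$ without loss of order. Estimate (5.2) also shows that the displacement converges in the norm used in the cost. For $\gamma_{s3}>0$, estimate (7.12) of Peralta & Kunisch (2020) bounds this error only by $C_\varepsilon(1+(\tau+\tau_r)/h)$.

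## 6. Examples showing sharpness

The examples are standing waves in the interior of the structure. Their frequency is the largest one that is neither damped out nor dispersed in a time of order one.

**Theorem 6.1** Let $\gamma_{s1}>0$ and $z_{0h}=P_{sh}z_0$. There exist $c_*,h_*,\tau_*>0$ such that the following hold for all $\varepsilon\in[0,1]$, $h\le h_*$ and $\tau\le\tau_r\le\tau_*$.

(i) There are data satisfying (H1) and (H2), with $N_0+N_d\le1$, for which $\|q^*-q_{kh}^*\|_Q\ge c_*(E_\tau+E_h)$.

(ii) If $\mu\neq0$, there are such data for which $\|q^*-q^*_{kh}\|_Q+\|\xi^*-\xi^*_{kh}\|_Q\ge c_*E$.

*Proof.* A number $T_0\le\min\{r,1\}$ will be fixed in Step 3. The constants $C_*,c_*$ and the smallness of $h$ and $\tau_r$ may depend on $T_0$, while $C$ and $c$ do not. Since the errors are linear in the data, it suffices to find data with $N_0+N_d\le C_*$.

Fix $\rho_0\in C_0^\infty(0,1)$ equal to one on $[1/4,3/4]$, and $\rho_1\in C_0^\infty(\Omega_s)$ equal to one on a disc. For $\lambda\ge\lambda_0:=4/T_0$ put
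$$\theta(t)=\lambda^{-2}\rho_0(t/T_0)\cos\lambda t,\qquad\phi(x)=\rho_1(x)\cos(\lambda x_1)\,(1,0)^{\mathrm T}.$$
Then, for $0\le j\le4$,
$$|\theta^{(j)}|\le C\lambda^{j-2},\qquad\|\theta'\|_I^2\ge\frac{T_0}{8\lambda^2},\qquad c\lambda^j\le\|\nabla^j\phi\|_\Omega\le C\lambda^j.\tag{6.1}$$
Since $\theta(\cdot+r)=0$ on $I$, the pair $(y,\vartheta)=(-\theta'\phi,\theta\phi)$ is the backward solution with source $(f,0)$, where
$$f=(\theta''+\theta)\phi-(\theta-\varepsilon\theta')\Delta\phi=(\theta''+\lambda^2\theta+\theta)\phi-\theta(\Delta\phi+\lambda^2\phi)+\varepsilon\theta'\Delta\phi.$$
The leading terms cancel within each bracket of the last expression. Provided that $\varepsilon\lambda^2\le\lambda_0^2$, this gives
$$\lambda\|f\|_Q+\|f\|_{H^1(I\times\Omega)}\le C_*.\tag{6.2}$$

*Step 1: the data for* (i). Choose $\lambda=\max\{\lambda_0,(\varepsilon+\tau+h^{4/3})^{-1/2}\}$. Then $\varepsilon\lambda^2\le\lambda_0^2$. For small $h$ and $\tau$ we also have $\tau\lambda^2\le1$ and $h^2\lambda^3\le1$, so $\tau\lambda$ and $h\lambda$ are as small as we wish. Distinguishing which of $\varepsilon$, $\tau$ and $h^{4/3}$ is largest, we find
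$$E_\tau+E_h\le C(\tau\lambda+h^2\lambda^2).\tag{6.3}$$
Take zero initial data and history, and let $(\xi^*,w^*)$ be the state for $q^*=\theta'\phi/\alpha$. Set
$$u_d=\chi_{\Omega_f}\xi^*,\qquad v_d=\xi^*-f/\gamma_{s1},\qquad w_d=w^*.$$
Then $F[q^*]=(f,0)$, so (2.5) holds and $q^*$ is optimal. Theorem 4.6 and (6.2) give $N_d\le C_*$.

*Step 2: a discrete profile.* Let $\phi_h\in W_{sh}\cap H_0^1(\Omega_{sh})$ be the Ritz projection of $\phi$ for the Dirichlet Laplacian. Extended by zero, it belongs to $X_h$. Put $D=\|\nabla(\phi-\phi_h)\|^2_{\Omega}$. The $H^2$-regularity constant of the convex domains $\Omega_{sh}$ is uniform (Grisvard, 1985), so
$$\|\phi-\phi_h\|_\Omega+hD^{1/2}\le Ch^2\lambda^2.$$
On each triangle $K$ the gradient of $\phi_h$ is constant. Taylor's formula and quasi-uniformity therefore give
$$h\|\nabla^2\phi\|_K\le C\|\nabla(\phi-\phi_h)\|_K+Ch^2\lambda^3|K|^{1/2}.$$
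Summing the squares and using that $h\lambda$ is small, we obtain
$$D\ge ch^2\lambda^4.\tag{6.4}$$

Let $B_h$ be the union of the triangles of $\Omega_{sh}$ that touch its boundary. We show that $\phi_h$ is small on $B_h$, following the superapproximation argument of Demlow *et al.* (2011). Take a smooth $\rho$ equal to one near $\Gamma_s$ and to zero near $\operatorname{supp}\rho_1$. Then $(\nabla\phi_h,\nabla i_h(\rho^2\phi_h))_\Omega=0$. Because $\phi_h$ is affine on $K$,
$$\|\nabla(\rho^2\phi_h-i_h(\rho^2\phi_h))\|_K\le Ch\big(\|\phi_h\|_K+\|\rho\nabla\phi_h\|_K\big).$$
With the local inverse estimate these two facts give
$$\|\rho\nabla\phi_h\|_\Omega^2\le C\sum_K\|\phi_h\|_K\big(\|\phi_h\|_K+\|\rho\nabla\phi_h\|_K\big).$$
The sum runs over the triangles meeting $\operatorname{supp}\rho$, and $\phi=0$ on these. Hence $\|\nabla\phi_h\|_{B_h}\le C\|\phi-\phi_h\|_\Omega\le Ch^2\lambda^2$.

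For $\varphi\in W_h$, the quantity $(\nabla(\phi_h-\phi),\nabla\varphi)_{\Omega_{sh}}$ depends only on the nodal values of $\varphi$ on $\partial\Omega_{sh}$. It is therefore at most $Ch^{-1}\|\nabla\phi_h\|_{B_h}\|\varphi\|_{B_h}$. So it is represented by a function $\varrho$ supported in $B_h$ with $\|\varrho\|_\Omega\le Ch\lambda^2$. The function $\psi=-\Delta\phi+\varrho$ satisfies
$$(\nabla\phi_h,\nabla\varphi)_\Omega=(\psi,\varphi)_\Omega\ \ \forall\varphi\in W_h,\qquad(\psi,\phi)_\Omega=\|\nabla\phi\|_\Omega^2,\qquad\|\psi-\lambda^2\phi_h\|_\Omega\le C\lambda.\tag{6.5}$$

*Step 3: proof of* (i). Put $\eta=\lambda\theta+\theta'$ and $\eta^n=\eta(t_n)$ for $n\in\mathbb Z$, and denote this sequence by $\eta_k$. By (6.5), the pair $(\partial_\tau\eta^n\phi_h,\eta^n\phi_h)$ solves (4.1) with zero starting values and source $(\tilde q,0)$, where
$$\tilde q^n=(\partial_\tau^2\eta^n+\eta^n)\phi_h+(\eta^n+\varepsilon\partial_\tau\eta^n)\psi+\mu\,\partial_\tau\eta^{n-1-m}\phi_h .$$
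We have $|\eta^{(j)}|\le C\lambda^{j-1}$ for $j\le3$, and $|\partial_\tau^2\eta^n+\lambda^2\eta^n|\le C_*+C\tau\lambda^2$. Together with (6.5) and $\varepsilon\lambda^2\le\lambda_0^2$, this gives $\|\tilde q\|_Q\le C_*$. By Lemma 4.1 the gradient $j_{kh}'$ is uniformly Lipschitz, and it vanishes at $q^*_{kh}$. Thus
$$(j_{kh}'(q^*),\tilde q)_Q\le C_*\|q^*-q_{kh}^*\|_Q.\tag{6.6}$$

By the choice of the targets, the left-hand side of (6.6) equals $S_1+S_2$, where
$$S_1=(\theta'\phi,\tilde q)_Q+(f,\partial_\tau\eta_k\phi_h)_Q,$$
$$S_2=\int_I\gamma_{s1}(\xi_{kh}[q^*]-\xi^*,\partial_\tau\eta_k\phi_h)_{\Omega_{sh}}+a_{sh}(\Lambda_h(w_{kh}[q^*]-w^*),\eta_k\phi_h)\,dt.$$
The history vanishes and $\|q^*\|_{W^{1,1}(L^2(\Omega))}\le CT_0$. Also $\|\partial_\tau\eta_k\|_I+\lambda\|\eta_k\|_I\le CT_0^{1/2}$. Theorem 4.7, Lemma 3.1, (3.2) and (6.3) now give
$$|S_2|\le CT_0^{3/2}(E_\tau+E_h+h^2\lambda)\le CT_0^{3/2}(\tau\lambda+h^2\lambda^2).\tag{6.7}$$

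To evaluate $S_1$, let $m_0=(\phi,\phi_h)_\Omega$ and $m_1=(\nabla\phi,\nabla\phi_h)_\Omega=\|\nabla\phi\|_\Omega^2-D$. Then $c\le m_0\le C$ and $c\lambda^2\le m_1\le C\lambda^2$. The delayed part of $\tilde q$ vanishes on the support of $\theta$, so (6.5) gives
$$S_1=m_0\int_I(\theta''\partial_\tau\eta_k+\theta'\partial_\tau^2\eta_k)\,dt+(m_0+m_1)\int_I(\theta'\eta_k+\theta\,\partial_\tau\eta_k)\,dt+D\int_I\theta'(\eta_k+\varepsilon\partial_\tau\eta_k)\,dt.$$
For a smooth function $u$ with $u(0)=u(T)=0$ and means $\bar u^n$, and for any sequence $v$, summation by parts gives
$$\int_I(u'v+u\,\partial_\tau v)\,dt=\sum_{n}(\bar u^n-u(t_{n-1}))(v^n-v^{n-1}).$$
Apply this identity to the first two integrals in $S_1$. By Taylor's formula and $\int_I\theta^{(j)}\theta^{(j+1)}dt=0$, the three integrals are, respectively,
$$\frac{\tau\lambda}2\|\theta''\|_I^2+O(T_0\tau^2\lambda^2),\qquad\frac{\tau\lambda}2\|\theta'\|_I^2+O(T_0\tau^2),\qquad(1+\varepsilon\lambda)\big(\|\theta'\|_I^2+O(T_0\tau/\lambda)\big).$$
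Since $\tau\lambda$ is small, (6.1) and (6.4) yield $S_1\ge cT_0(\tau\lambda+h^2\lambda^2)$. We now fix $T_0$ so small that (6.7) gives $|S_2|\le S_1/2$. Statement (i) follows from (6.6) and (6.3).

*Step 4: proof of* (ii). Keep $T_0$ and choose instead $\lambda=\max\{\lambda_0,c_1(\varepsilon+\tau_r^2)^{-1/2}\}$. Here $c_1\le1$ is a small fixed number, so that $\tau_r\lambda$ is small. Again $\varepsilon\lambda^2\le\lambda_0^2$, and (6.2) holds. Take zero initial data and the history $z_0=y(\cdot+r)$, where $y=-\theta'\phi$. Let the targets be the uncontrolled trajectory. Then $q^*=0$, and $N_0+N_d\le C_*$ by (6.1) and Theorem 4.6.

Let $\sigma$ and $\xi_\sigma$ be as in the proof of Theorem 4.7. The Taylor argument used for (6.4), now applied to $\theta'$ on the history cells, gives $c_*\tau_r\le\|\sigma\|_Q\le C_*\tau_r$. Since $\Pi_r$ is an orthogonal projection, $(\sigma,y)_Q=\|\sigma\|_Q^2$.

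Let $\tilde y$ be the velocity of the discrete backward solution with source $(f,0)$. Theorem 4.7 and (6.2) give $\|y-\tilde y\|_Q\le C_*(E_\tau+E_h)$. Summation by parts gives
$$(\xi_\sigma,f)_Q=\mu(\sigma,\tilde y)_Q=\mu\|\sigma\|_Q^2+\mu(\sigma,\tilde y-y)_Q.$$
Because $\|f\|_Q\le C_*/\lambda$ and $\tau_r\lambda\le1$, we deduce
$$\|\xi_\sigma\|_Q\ge c_*\lambda\tau_r^2-C_*(E_\tau+E_h)\ge c_*E_r-C_*(E_\tau+E_h).$$
By (4.12), a bound of the same form holds for $\|\xi_{kh}[0]-\xi^*\|_Q$. By Lemma 4.1,
$$\|\xi_{kh}[0]-\xi^*\|_Q\le\|\xi^*_{kh}-\xi^*\|_Q+C\|q_{kh}^*-q^*\|_Q.$$
These data therefore prove (ii) when $c_*E_r\ge2C_*(E_\tau+E_h)$. In the opposite case $E$ is bounded by a multiple of $E_\tau+E_h$, and the data of (i) prove (ii). □
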